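# The True Order of Multistep Frank-Wolfe Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Sun attribute the zig-zagging of the Frank-Wolfe method to the discretization of a flow, and use Runge-Kutta schemes of order $p$ to follow that flow more closely. Because the vector field is discontinuous, the classical order does not control the error. We determine the order that does. For a $C^2$ objective with positive definite Hessian on any polytope, the flow is unique, and every Runge-Kutta method with nonnegative weights follows it to first order, uniformly in time. No transversality or strict complementarity is needed. If the Hessian is also Lipschitz, the velocity of the flow has finite total variation, so the flow provably does not zig-zag. On general convex sets the order falls to $1/2$. Neither order improves with $p$. Finally, a Lipschitz gradient and strong convexity are not enough: on a simplex in $\mathbb R^3$ the flow can be nonunique and zig-zag infinitely often, and the Frank-Wolfe iterates can fail to have a continuous-time limit.

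## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be convex and differentiable, and let $\mathcal D$ be compact and convex. For the problem
$$
\underset{x\in\mathcal D}{\text{minimize}}\quad f(x),
$$
write $S(x)=\operatorname{argmin}_{s\in\mathcal D}\nabla f(x)^Ts$ for the set of possible answers (atoms) of the linear minimization oracle (LMO). With discretization unit $\Delta$, the Frank-Wolfe method is
$$
x^{(k+1)}=x^{(k)}+h_k\,(s^{(k)}-x^{(k)}),\qquad s^{(k)}\in S(x^{(k)}),\qquad h_k=\Delta\,\gamma(k\Delta).\tag{FW}
$$
Throughout, $\gamma(t)=c/(c+t)$ with a fixed $c>1$.

**Continuous-time Frank-Wolfe.** Formally letting $\Delta\to0$ gives
$$
\dot x(t)=\gamma(t)\,(s(t)-x(t)),\qquad s(t)\in S(x(t)),\tag{FWFlow}
$$
a system that goes back to Jacimovic and Geary (1999). Chen and Sun (2022) show that its objective error is $O(t^{-c})$, and report from experiments that it does not zig-zag. They treat it as the limit of (FW). We ask whether that limit exists, and how fast it is approached.

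General theory shows that the iterates are close to *some* solution, without a rate (Benaïm et al., 2005). Hough (2026) explains why the discontinuity of $S$ obstructs the transfer of rates from the flow to the method. Alcalde et al. (2025) meet the uniqueness problem in a related system and settle it for special initial configurations. We prove the following.

- (Positive result.) On every polytope, a continuous positive definite Hessian makes the flow unique. If the Hessian is Lipschitz, the flow turns by a finite total amount.
- (Negative result.) For a strongly convex objective with Lipschitz gradient, the flow can branch and zig-zag, and (FW) can have no limit as $\Delta\to0$.

**Multistep methods.** The Runge-Kutta (RK) variants of Chen and Sun are motivated by a truncation error $O(\Delta^p)$, which presumes a smooth field. For discontinuous fields, the standard bound is $O(\sqrt\Delta)$ under a one-sided Lipschitz condition, and better bounds need further structure (Dontchev and Lempio, 1992). The closest result we know is the linear perturbation bound of Sharifnassab et al. (2020) for subgradient flows of piecewise linear convex functions. After a change of variables, (FWFlow) on a polytope has this form when $f=\frac12\|x\|^2$, but it does not for general $f$.

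- (Positive result.) At every step $k$, the distance to the flow is $O(h_k)$ on polytopes and $O(\sqrt{h_k})$ on general convex sets.
- (Negative result.) For each RK method with nonnegative weights, both exponents are the best possible, already in dimensions one and two.

## 2 Continuous time Frank-Wolfe

A solution of (FWFlow) is an absolutely continuous curve that satisfies it almost everywhere. Since $S$ is upper semicontinuous with compact convex values, solutions exist from every point of $\mathcal D$. For the same reason, uniform limits of interpolated (FW) iterates are solutions (Aubin and Cellina, 1984).

Call $f$ *regular* if it is $C^2$ with positive definite Hessian. By a *Lipschitz Hessian* we mean a locally Lipschitz one. Constants $C$ may depend on $f$, $\mathcal D$, $c$ and the RK method, but never on $\Delta$, the time or the starting point. All proofs are given in the appendices.

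**Proposition 2.1 (Uniqueness).** *Let $f$ be regular. Suppose that $\mathcal D$ is a polytope, or that $f$ has a Lipschitz Hessian. Then (FWFlow) has exactly one solution from each point of $\mathcal D$. On a polytope, any two solutions satisfy*
$$
\|x(t)-y(t)\|\le C\gamma(t)^c\,\|x(0)-y(0)\|.
$$

If $f(x)=g(Mx)$ with $g$ regular, then $Mx(t)$ solves the flow for $g$ on $M\mathcal D$, and likewise for the iterates. Our positive results then hold for the predictions $Mx$. This includes $\ell_1$-constrained logistic regression with any data matrix.

### 2.1 On polytopes the flow does not zig-zag

**Proposition 2.2 (Finite turning).** *Let $\mathcal D$ be a polytope and let $f$ be regular with a Lipschitz Hessian. Then, after modification on a null set, $s(t)$ and $\dot x(t)$ have total variation at most $C$ on $[0,\infty)$.*

Chen and Sun measure zig-zagging over a window of $W$ steps. They project each step $d^{(i)}$ orthogonally to the total displacement $\bar d$ of the window, and average the norms. They observe that this energy decays linearly in $\Delta$. However, it is $O(\Delta)$ for samples of any Lipschitz curve.

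For samples of the flow, Proposition 2.2 gives more. Each projected step has norm at most $\|d^{(i)}-\bar d/W\|$, which is at most $\Delta$ times the variation of $\dot x$ in the window. The average energy over the $T/(W\Delta)$ windows of $[0,T]$ is therefore $O(W\Delta^2/T)$.

### 2.2 Without a continuous Hessian it can

**Proposition 2.3 (Negative result).** *There are a simplex $\mathcal D\subset\mathbb R^3$, a vertex $x^{(0)}$, and a strongly convex $f$ with Lipschitz gradient, $C^\infty$ except at $x^{(0)}$, with the following properties.*

1. *For some $t_0>0$, the iterate $x^{(\lfloor t_0/\Delta\rfloor)}$ of (FW) has no limit as $\Delta\to0$, however ties are broken.*
2. *(FWFlow) has at least two solutions from $x^{(0)}$. Along one of them, $s(t)$ alternates between two fixed vertices on infinitely many intervals that accumulate at $t=0$.*

So one discontinuity point of the Hessian can make the zig-zag survive in the limit. This differs from the examples of Bolte et al. (2024), where convergence fails as $k\to\infty$ and the minimizer is not unique.

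## 3 Runge-Kutta multistep methods

### 3.1 The methods

A $q$-stage method is specified by a strictly lower triangular matrix $A$, weights $\beta$ with $\sum_i\beta_i=1$, and nodes $\omega$. One step computes
$$
\bar x_i=x^{(k)}+\sum_{j<i}A_{ij}\xi_j,\qquad
\xi_i=\Delta\,\gamma((k+\omega_i)\Delta)\,(s_i-\bar x_i),\qquad s_i\in S(\bar x_i),
$$
and sets $x^{(k+1)}=x^{(k)}+\sum_i\beta_i\xi_i$. We assume $\beta\ge0$, while $A$ may have negative entries. This covers (FW) and the four tableaux listed by Chen and Sun. Start the method and the flow at the same point of $\mathcal D$, and put
$$
\mathrm{err}_k=\|x^{(k)}-x(k\Delta)\|.
$$

### 3.2 Order of convergence to the flow

**Proposition 3.1 (Positive result).** *Let $f$ be regular and let $\Delta$ be sufficiently small. For every choice of atoms and all $k\ge0$:*

1. *if $\mathcal D$ is a polytope, then $\mathrm{err}_k\le Ch_k$;*
2. *if $\mathcal D$ is any compact convex set and $f$ has a Lipschitz Hessian, then $\mathrm{err}_k\le C\sqrt{h_k}$.*

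On a polytope, the method thus stays within a bounded number of its own step lengths from the flow, forever. The flow may cross, slide along, or graze the boundaries between the regions on which the LMO is constant.

**Proposition 3.2 (Negative result).** *Fix an RK method as above, of any classical order, and let the LMO return extreme points. There are problems with $f(x)=\frac12\|x-x^*\|^2$ on which the following hold for some $\kappa>0$ and all small $\Delta$.*

1. *On $\mathcal D=[-1,1]$, the flow reaches $x^*$ in finite time. From then on, $\max\{\mathrm{err}_k,\mathrm{err}_{k+1}\}\ge\kappa h_k$.*
2. *For each integer $m\ge2$, there are a convex body $\mathcal D\subset\mathbb R^2$ and a starting point for which $\max_{k\Delta\le1}\mathrm{err}_k\ge\kappa\Delta^{m/(2m-1)}$.*

Part 1 is a small modification of the one-dimensional example of Chen and Sun (2022, 2023). They assume that no signed sum $\sum_i\pm\beta_i$ vanishes, which excludes classical RK4. Moving $x^*$ off center removes that assumption. In part 2 the exponent tends to $1/2$. Flat boundary pieces are also known to slow down the optimization error of (FW) (Halbey et al., 2026).

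## 4 What remains open

The constant in Proposition 3.1(1) depends on the angles of the polytope, and our bound on it can be exponential in the dimension. We do not treat negative weights. On curved sets, we do not determine whether a continuous Hessian suffices for uniqueness, or when the turning is finite. For the nuclear norm ball we obtain order at least $1/2$, but not the exact order.

## A Approximate trajectories

In Appendices A–E, $f$ is regular, $x^*$ is its minimizer over $\mathcal D$, and $f^*=f(x^*)$. We use the time $\tau=c\log(1+t/c)$, and dots denote derivatives in $\tau$. Then $\gamma=e^{-\tau/c}$ and the flow is $\dot x=s-x$. Adding two optimality conditions gives
$$
(\nabla f(z)-\nabla f(x))^T(s'-s)\le0\qquad\text{for } s'\in S(z),\ s\in S(x).\tag{1}
$$

For $0\le\epsilon\le1$, put $\epsilon_\tau=\epsilon e^{-\tau/c}$. An *$\epsilon$-trajectory* is a locally Lipschitz curve with $y(0)\in\mathcal D$ such that, almost everywhere,
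$$
\dot y=\sigma-y+b,\qquad \|b\|\le\epsilon_\tau,\qquad
\sigma\in\operatorname{conv}\bigcup_{\|z-y\|\le\epsilon_\tau}S(z).
$$
The $0$-trajectories are the solutions of the flow.

**Lemma A.1.** *An $\epsilon$-trajectory stays within distance $\epsilon$ of $\mathcal D$, has speed at most $C$, and satisfies $\|y(\tau)-x^*\|^2\le C(e^{-\tau}+\epsilon)$.*

*Proof.* We have $y(\tau)=e^{-\tau}y(0)+\int_0^\tau e^{u-\tau}(\sigma+b)\,du$, which gives the first two claims. All points involved therefore lie in a fixed compact convex set, on which $\mu I\preceq\nabla^2f\preceq LI$ for some $\mu,L>0$.

Since $\nabla f(y)^T(\sigma-x^*)\le C\epsilon$, convexity gives $\frac{d}{d\tau}f(y)\le-(f(y)-f^*)+C\epsilon$. Hence $f(y)-f^*\le C(e^{-\tau}+\epsilon)$. On the other hand, $\nabla f(x^*)^T(y-x^*)\ge-C\epsilon$, so $f(y)-f^*\ge\frac\mu2\|y-x^*\|^2-C\epsilon$. ∎

**Lemma A.2.** *Place the RK iterate $x^{(k)}$ at time $\tau_k=\tau(k\Delta)$ and interpolate linearly. For small $\Delta$, the result is an $\epsilon$-trajectory with $\epsilon=C\Delta$.*

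*Proof.* Both $\tau_{k+1}-\tau_k$ and $\Delta\gamma((k+\omega_i)\Delta)$ equal $h_k(1+O(h_k))$. Suppose that $x^{(k)}$ is within distance $1$ of $\mathcal D$. Induction on $i$ gives $\bar x_i=x^{(k)}+O(h_k)$. The slope on $[\tau_k,\tau_{k+1}]$ is then
$$
\textstyle\sum_i\beta_is_i-x^{(k)}+O(h_k).
$$
As $\beta\ge0$ and $h_k=\Delta e^{-\tau_k/c}$, the definition holds on this interval. The first claim of Lemma A.1, applied up to time $\tau_{k+1}$, continues the induction on $k$. ∎

## B Two norms adapted to a polytope

Let $X$ be an $n$-dimensional space with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. Let $E\subset X$ be a finite set of unit vectors. A *flat* is a subspace spanned by a subset of $E$, including $\{0\}$. We write $P_U$ for orthogonal projection, and $N'(w;e)$ for a one-sided directional derivative.

We need a norm that ignores the direction $e$ near the hyperplane $e^\perp$, and a second norm that strictly decreases on approaching that hyperplane. The first idea is due to Dupuis and Ishii (1991), in the Skorokhod problem. The second is related to the paracontracting norms of Vladimirov et al. (2000). We construct both directly.

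Let $\varsigma\in(0,1]$ be the least distance from a vector of $E$ to a flat not containing it, with $\varsigma=1$ if $E$ is empty. Put $\alpha_j=(\varsigma/10)^{2(n-j)}$ and $\delta=\sqrt{\alpha_0}$, and define the norm
$$
N(w)=\max_{U\text{ flat}}c_U\operatorname{dist}(w,U),\qquad c_U=\sqrt{1+\alpha_{\dim U}}.
$$
Call a flat $U$ of dimension $j$ *tight* at $w\ne0$ if $N(w)^2\le(1+3\alpha_j)\operatorname{dist}(w,U)^2$. Every flat attaining the maximum is tight.

**Lemma B.1.** *Let $U$ be tight at $w$, let $r=w-P_Uw$, and let $e\in E\setminus U$. Then $\langle w,e\rangle$ and $\langle r,e\rangle$ have the same sign, and both have absolute value at least $\delta|w|$.*

*Proof.* Let $j=\dim U$. From $|w|\le N(w)$ we get $|w-r|^2\le3\alpha_j|r|^2$ and $|w|\le2|r|$. Let $\hat e$ be the unit vector along $e-P_Ue$. The flat $U+\mathbb Re$ gives
$$
(1+\alpha_{j+1})\big(|r|^2-\langle r,\hat e\rangle^2\big)\le N(w)^2\le(1+3\alpha_j)|r|^2.
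$$
Since $3\alpha_j\le\alpha_{j+1}/2$ and $\alpha_{j+1}\le1$, it follows that $\langle r,\hat e\rangle^2\ge\alpha_{j+1}|r|^2/4$. Therefore
$$
|\langle r,e\rangle|\ge\tfrac12\varsigma\sqrt{\alpha_{j+1}}\,|r|=5\sqrt{\alpha_j}\,|r|,
\qquad
|\langle w-r,e\rangle|\le2\sqrt{\alpha_j}\,|r|.
$$
The signs agree, and both absolute values are at least $3\sqrt{\alpha_j}\,|r|\ge\delta|w|$. ∎

**Lemma B.2.** *If $w\neq0$, $e\in E$ and $\langle w,e\rangle<\delta|w|$, then $N'(w;e)\le0$.*

*Proof.* The derivative is the largest value of $c_U\langle r,e\rangle/|r|$ over the maximizing flats. This value is zero if $e\in U$. Otherwise Lemma B.1 forces $\langle w,e\rangle<0$, and then $\langle r,e\rangle<0$. ∎

**Lemma B.3.** *There is a norm $\Phi$ on $X$ such that $\Phi'(w;e-P_Ze)\le-1$ whenever $e\in E$, $\langle w,e\rangle<0$, and $Z$ is a flat orthogonal to $w$.*

*Proof.* We use induction on $n$, the case $n=0$ being empty. For each flat $U\ne X$, let $\Phi_U$ be the norm given by the lemma for the space $U$ and the set $E\cap U$. For small $\kappa>0$, define
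$$
\Phi(w)=\max_{U\ne X}\big\{c_U\operatorname{dist}(w,U)+\kappa\,\Phi_U(P_Uw)\big\}.
$$
A maximizing flat satisfies $c_U\operatorname{dist}(w,U)\ge(1-C\kappa)N(w)$, so it is tight when $\kappa$ is small. By Lemma B.1 it contains every vector of $E$ orthogonal to $w$. In particular $Z\subseteq U$.

Differentiate the term of such a $U$ in the direction $e-P_Ze$.

- If $e\in U$, the distance does not change. Also $\langle P_Uw,e\rangle<0$ and $Z\perp P_Uw$. By induction, the derivative is at most $-\kappa$.
- If $e\notin U$, then $\langle r,e-P_Ze\rangle=\langle r,e\rangle\le-\delta|w|$. The derivative is at most $-\delta+C\kappa\le-\delta/2$.

Rescaling $\Phi$ finishes the proof. ∎

When $\mathcal D$ is a polytope and $a\in\mathcal D$, we apply these lemmas with the inner product $\langle u,v\rangle=u^TH_av$, where $H_a=\nabla^2f(a)$. The set $E$ consists of the normalized differences of distinct vertices. We call the resulting norms $N_a$ and $\Phi_a$.

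## C Convergence to the flow

Let $x$ be a solution of the flow, let $y$ be an $\epsilon$-trajectory, and put $w=y-x$. Propositions 2.1 and 3.1 follow from the two lemmas below. Take $\epsilon=0$ for the former, and use Lemma A.2 for the latter.

**Lemma C.1 (Polytopes).** *If $\mathcal D$ is a polytope and $\epsilon$ is small enough, then $\|w(\tau)\|\le C\big(e^{-\tau}\|w(0)\|+\epsilon_\tau\big)$.*

*Proof. Local estimate.* Fix $a\in\mathcal D$. Consider a time interval starting at $\tau_0$ on which $x$ and the $\epsilon$-neighborhood of $y$ stay in a small ball $B(a,\rho_a)$.

Every atom is a convex combination of optimal vertices. By (1), almost everywhere
$$
\dot w=\sum_{e\in E}\lambda_ee-w+b,\qquad\lambda_e\ge0,\tag{2}
$$
where each $e$ with $\lambda_e>0$ satisfies $(\nabla f(z)-\nabla f(x))^Te\le0$ for some $z$ with $\|z-y\|\le\epsilon_\tau$. For such $e$,
$$
\langle w,e\rangle\le\big(H_aw-\nabla f(z)+\nabla f(x)\big)^Te
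\le C\Big(\|w\|\sup_{B(a,\rho_a)}\|\nabla^2f-H_a\|+\epsilon_\tau\Big).
$$
Choose $\rho_a$ small and $C_1$ large. Then $\langle w,e\rangle<\delta|w|$ whenever $N_a(w)>C_1\epsilon_\tau$. At such times, Lemma B.2 and the sublinearity of directional derivatives give
$$
\tfrac d{d\tau}N_a(w)\le-N_a(w)+C_1\epsilon_\tau.
$$
Set $C_2=C_1/(1-1/c)$ and $m=N_a(w)-C_2\epsilon_\tau$. Then $\dot m\le-m$ wherever $m>0$. Hence
$$
N_a(w(\tau))\le e^{-(\tau-\tau_0)}N_a(w(\tau_0))+C_2\epsilon_\tau.\tag{3}
$$

*Covering.* Cover $\mathcal D$ by finitely many balls $B(a,\rho_a/4)$, one of them centered at $x^*$. Let $\rho$ be the smallest of their radii. By Lemma A.1 there are $T$ and $\epsilon_0\le\rho$ such that, for $\epsilon\le\epsilon_0$, every $\epsilon$-trajectory stays within $\rho$ of $x^*$ after time $T$. Cut $[0,T]$ into finitely many intervals, each so short that these trajectories move at most $\rho$ during it.

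Let $\tau_0$ be the start of one such interval. If $\|w(\tau_0)\|\le\rho$, then (3) applies on the interval with one of the chosen centers. If $\|w(\tau_0)\|>\rho$, boundedness gives $\|w\|\le C\|w(\tau_0)\|$ on it. Chaining these finitely many estimates yields $\|w\|\le C(\|w(0)\|+\epsilon)$ on $[0,T]$. Finally, apply (3) with $a=x^*$ on $[T,\infty)$, and use $e^{-\tau}\le e^{-\tau/c}$. ∎

**Lemma C.2 (General sets).** *If $f$ has a Lipschitz Hessian, then $\|w(\tau)\|^2\le C\big(e^{-\tau}\|w(0)\|^2+\epsilon_\tau\big)$.*

The proof combines a gap identity known for best response dynamics (Hofbauer and Sandholm, 2009) with a Gronwall argument of the kind used by Mielke and Theil (2004).

*Proof.* Let $G(\tau)=\max_{v\in\mathcal D}\nabla f(x)^T(x-v)$. At almost every time, its derivative equals that of the active term $v=s(\tau)$ with $v$ held fixed. Thus $\dot G=-G-\dot x^T\nabla^2f(x)\dot x$. It follows that $\mu\int_0^\infty e^\tau\|\dot x\|^2\,d\tau\le G(0)$, and Cauchy-Schwarz gives $\int_0^\infty\|\dot x\|\,d\tau\le C$.

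Put $V=f(y)-f(x)-\nabla f(x)^Tw$, which is comparable to $\|w\|^2$, and $g=\nabla f(y)-\nabla f(x)$. Then
$$
\dot V=g^T\dot w+\big(g-\nabla^2f(x)w\big)^T\dot x.
$$
By (1), $g^T\dot w\le-g^Tw+C\epsilon_\tau\le-V+C\epsilon_\tau$. The second term is at most $CV\|\dot x\|$. Since $\|\dot x\|$ is integrable and $c>1$, Gronwall's inequality gives the claim. ∎

## D Finite turning

*Proof of Proposition 2.2.* For small $\eta>0$, compare $x$ with its shift $y(\tau)=x(\tau+\eta)$, and put $w=y-x$. By Lemma C.1, $\|w\|\le C\eta e^{-\tau}$. We will show that
$$
\int_0^\infty\|\dot w\|\,d\tau\le C\eta.\tag{4}
$$

Work first on an interval on which both curves lie in $B(a,\rho_a)$. Use the inner product at $a$, and put $u=H_a^{-1}(\nabla f(y)-\nabla f(x))$. Then $|u|\le C|w|$. Equation (2) holds with $b=0$, and $\lambda_e>0$ only if $\langle u,e\rangle\le0$. Because the Hessian is Lipschitz and $\dot x$ is bounded,
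$$
\dot u=\dot w+O(\rho_a|\dot w|+|w|).\tag{5}
$$

Let $Z$ be the flat spanned by the vectors $e\in E$ with $\langle u,e\rangle=0$. A Lipschitz function has zero derivative at almost every point of its zero set. Hence $P_Z\dot u=0$ almost everywhere. Projecting (5) onto $Z^\perp$ gives
$$
\dot u=\sum_{e\notin Z}\lambda_e(e-P_Ze)+O(\rho_a|\dot w|+|w|).\tag{6}
$$
Put $\Lambda=\sum_{e\notin Z}\lambda_e$. By (5) and (6), $|\dot w|\le\Lambda+C(\rho_a|\dot w|+|w|)$. Each $e\notin Z$ with $\lambda_e>0$ has $\langle u,e\rangle<0$, so Lemma B.3 gives
$$
\tfrac d{d\tau}\Phi_a(u)\le-\Lambda+C(\rho_a|\dot w|+|w|)\le-\tfrac12|\dot w|+C|w|,
$$
provided $\rho_a$ was chosen small enough. Integrating, the contribution of the interval to (4) is at most $C\eta$.

Now repeat the covering argument of Lemma C.1 with these radii. For small $\eta$ it splits $[0,\infty)$ into a fixed finite number of such intervals, the last one unbounded. This proves (4).

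A bound $\int\|\dot x(\tau+\eta)-\dot x(\tau)\|\,d\tau\le C\eta$ for all small $\eta$ means that $\dot x$ has essential variation at most $C$. The curve $x$ has bounded length, so the same holds for $s=\dot x+x$. Returning to the time $t$ multiplies the velocity by the bounded monotone function $\gamma$, which keeps the variation bounded. ∎

## E Lower bounds for Runge-Kutta methods

*Proof of Proposition 3.2(1).* Choose $x^*\in(-1,1)$ different from all sums $\sum_i\pm\beta_i$. The flow moves toward the endpoint beyond $x^*$, reaches $x^*$ in finite time, and stays there. Afterwards $x^{(k)}=x^*+O(h_k)$ by Proposition 3.1. Therefore
$$
x^{(k+1)}-x^{(k)}=h_k\Big(\sum_i\beta_is_i-x^*+O(h_k)\Big),\qquad s_i\in\{-1,1\}.
$$
For small $\Delta$, the bracket is bounded away from zero. ∎

*Proof of Proposition 3.2(2).* Fix a stage $i$ with $\beta_i>0$. Choose $a^*\in(-1,1)$ outside the finite set
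$$
F=\Big\{\sum_j\beta_j\sigma_j+\sum_jA_{ij}(\sigma'_j-\sigma_j):\ \sigma,\sigma'\in\{-1,1\}^q\Big\}.
$$
For a small $\nu\in(0,1)$, let
$$
\mathcal D=\{(a,b):\ |a|\le1+\nu,\ (|a|-1)_+^m\le b\le1\},\qquad x^{(0)}=x^*=(a^*,0).
$$
Every extreme point has $1\le|a|\le1+\nu$. The flow is constant. Put $R=\Delta+\max_{k\Delta\le1}\mathrm{err}_k$, which is $O(\sqrt\Delta)$ by Proposition 3.1. During this period, all stage points are within $CR$ of $x^*$, and $h_k\ge\Delta/2$. Below, $\kappa$ denotes positive constants.

Let unprimed and primed quantities belong to two consecutive steps. Then
$$
\bar x_i'-\bar x_i=h_k\Big(\sum_j\beta_js_j+\sum_jA_{ij}(s'_j-s_j)-x^*+o(1)\Big).
$$
The first coordinate of the bracket is within $C\nu+o(1)$ of $F-a^*$. Fix $\nu$ so small that it is bounded away from zero. Then, in at least one of any two consecutive steps, the gradient $g=\bar x_i-x^*$ at stage $i$ satisfies $|g_1|\ge\kappa\Delta$ and $|g_2|\le CR$.

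Let $(a,b)$ be the atom returned for this gradient. If $|a|=1+\nu$, then $b\ge\nu^m$. Otherwise $b=(|a|-1)^m$, and optimality along the boundary gives $|g_1|=m|g_2|(|a|-1)^{m-1}$. Since $R\ge\Delta$, in both cases
$$
b\ge\kappa(\Delta/R)^{m/(m-1)}.
$$

All atoms have nonnegative second coordinate, and $\beta\ge0$. Summing the second coordinate of the update over $\lfloor1/\Delta\rfloor$ steps gives
$$
R\ge\kappa(\Delta/R)^{m/(m-1)}-CR.
$$
Thus $R\ge\kappa\Delta^{m/(2m-1)}$. The exponent is less than $1$, so the term $\Delta$ in $R$ is negligible. ∎

## F A flow that zig-zags

This appendix proves Proposition 2.3. The height in a tetrahedron will serve as a clock, so that the iterates see a time-varying objective on the base triangle. Alternating between two quadratics keeps two separated trajectories alive. Short interruptions then send different step sizes to different trajectories.

**Five quadratics.** Let $\mathcal T$ be the triangle with vertices $v_1=(0,0)$, $v_2=(1,0)$ and $v_3=(0,1)$. Say that $\phi$ *selects* $v_i$ at $z$ if $v_i$ is the unique minimizer of $\nabla\phi(z)^Tv$ over $\mathcal T$. Define
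$$
\phi_2(a,b)=\tfrac12(a-2b)^2+\tfrac12b^2+\tfrac14(a+b),\qquad\phi_3(a,b)=\phi_2(b,a).
$$
Both are strongly convex, and $\nabla\phi_2=(a-2b+\frac14,\ -2a+5b+\frac14)$. Put $\zeta_0=(0,0)$ and $\zeta_1=(\frac12,\frac12)$. For $z\in\mathcal T$ and $i\in\{2,3\}$, this formula shows that
$$
\begin{aligned}
\|z-\zeta_0\|_\infty\le\tfrac1{20}&\ \Longrightarrow\ \phi_i\text{ selects }v_1,\\
\|z-\zeta_1\|_\infty\le\tfrac1{20}&\ \Longrightarrow\ \phi_i\text{ selects }v_i.
\end{aligned}\tag{7}
$$
Also let $\psi_i(z)=\frac12\|z\|^2+g_i^Tz$, with $g_1=(1,1)$, $g_2=(-2,0)$ and $g_3=(0,-2)$. The function $\psi_i$ selects $v_i$ everywhere on $\mathcal T$.

**The schedule.** We define a convex combination $\phi_{[\theta]}$ of these five quadratics for each $\theta>0$. Put $\varepsilon=1/300$, and write $|\cdot|$ for Lebesgue measure.

For $\theta\le1$, first alternate between $\phi_2$ and $\phi_3$ periodically in $\log\theta$, with smooth transitions. Continue the schedule smoothly so that it is constant for $\theta\ge2$. Take the period and the transitions so short that each $\phi_i$ is used on a subset of $(0,\theta]$ of measure at least $(\frac12-\varepsilon)\theta$, for every $\theta\le1$. For some $C_0$, each of these two sets has at most $C_0(1+\log(\theta/\theta'))$ components in any interval $[\theta',\theta]$.

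Next fix an integer $K\ge6(C_0+1)/\varepsilon$. Put $\nu=\varepsilon/(8K)$ and $\Delta_j=(2K)^{-j}$. The windows
$$
[(k-\nu)\Delta_j,\ (k+\nu)\Delta_j],\qquad j\ge1,\quad1\le k<K,
$$
are disjoint. Inside each, use a rescaled copy of one smooth bump to blend the schedule into some $\psi_i$, so that it equals $\psi_i$ on the middle half. For even $j$, use $\psi_1$. For odd $j$, use $\psi_2$ and $\psi_3$ alternately in $k$. The coefficients of the final schedule have bounded first and second derivatives in $\log\theta$.

The windows occupy measure at most $8\nu K\theta=\varepsilon\theta$ in $(0,\theta]$. Let $G_i$ be the set where $\phi_i$ was originally used, with the windows removed. Since $G_2$ and $G_3$ are disjoint,
$$
\big|\,|G_i\cap(0,\theta]|-\theta/2\,\big|\le2\varepsilon\theta\qquad(\theta\le1,\ i=2,3).\tag{8}
$$

**The objective.** Let $\mathcal D=\{(rz,r):z\in\mathcal T,\ 0\le r\le1\}$ and $x^{(0)}=0$. To the height $r$ associate $\theta=r/(1-r)$, and use the constant final schedule for all $r\ge2/3$.

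Take a smooth $\chi_0:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Put $\chi(z)=\chi_0(\ell^{-1}\log\|z\|)$ and
$$
Q(z,r)=\chi(z)\big(\phi_{[\theta]}(z)-\tfrac12\|z\|^2\big).
$$
We have $\|\nabla\chi\|\le C/(\ell\|z\|)$ and $\|\nabla^2\chi\|\le C/(\ell\|z\|^2)$. Hence
$$
I+\nabla_z^2Q=(1-\chi)I+\chi\nabla^2\phi_{[\theta]}+O(1/\ell),
$$
which is uniformly positive definite for a large fixed $\ell$. For $(w,r)\in\mathbb R^2\times\mathbb R$, define
$$
f(w,r)=\tfrac12\|w\|^2+\tfrac M2r^2-M'r+r^2Q(w/r,r),
$$
where the last term is zero for $r\le0$.

The last term is supported in a cone $\|w\|\le Cr$, and is smooth away from the origin. Its gradient is $O(r)$, and its Hessian is bounded because of the derivative bounds in $\log\theta$. So $\nabla f$ is Lipschitz. The block $\nabla^2_{ww}f$ is uniformly positive definite, so a large $M$ makes $f$ strongly convex. A large $M'$ then ensures that, at points of $\mathcal D$, all atoms lie in the base $\mathcal T\times\{1\}$.

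On $\mathcal D$ we have $\nabla_wf(rz,r)=r\nabla\phi_{[\theta]}(z)$. For $r>0$, the atom is therefore $(v_i,1)$ whenever $\phi_{[\theta]}$ selects $v_i$ at $z$.

**The iterates.** Run (FW) with $\Delta=\Delta_j$ for large $j$. Let $\theta_k$ correspond to the height of $x^{(k)}$. Then $1+\theta_{k+1}=(1+\theta_k)/(1-h_k)$. In particular, $\theta_{k+1}-\theta_k\le3\Delta$ while $\theta_k\le1$, and $\theta_k/\Delta\to k$ for each fixed $k$ as $j\to\infty$.

Write $s^{(k)}=(v^{(k)},1)$, and put $v(\theta)=v^{(k)}$ on $[\theta_k,\theta_{k+1})$. Multiplying the update by $1+\theta_{k+1}$ shows that the $z$-coordinate of $x^{(k)}$ is $z(\theta_k)$, where
$$
z(\theta)=\frac1\theta\int_0^\theta v(\theta')\,d\theta'.\tag{9}
$$

Let $\zeta=\zeta_0$ for even $j$ and $\zeta=\zeta_1$ for odd $j$. For large $j$, the points $\theta_1,\dots,\theta_{K-1}$ lie in the middle halves of the windows of scale $j$. These atoms are thus prescribed. Whatever the first atom is,
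$$
\|z(\theta_K)-\zeta\|_\infty\le1/K+o(1)\le\varepsilon.
$$
We claim that
$$
\|z(\theta)-\zeta\|_\infty\le11\varepsilon<\tfrac1{20}\qquad\text{for all }\theta\in[\theta_K,1].\tag{10}
$$

Fix $\theta$, and assume inductively that (10) holds at all grid points in $[\theta_K,\theta)$. Only windows of scales $j'<j$ meet $[\theta_K,\theta]$. Their number is at most $\sum_{j'<j}2\theta/\Delta_{j'}\le2\theta/(K\Delta)$. Also
$$
C_0\big(1+\log(\theta/\theta_K)\big)\le C_0\theta/\theta_K\le2C_0\theta/(K\Delta).
$$
So $G_i\cap[\theta_K,\theta]$ has at most $2(C_0+1)\theta/(K\Delta)$ components.

Remove an initial piece of length $3\Delta$ from each component. This removes measure at most $\varepsilon\theta$. By (8), the remaining set $G_i'$ has measure at least $(\theta-\theta_K)/2-5\varepsilon\theta$. For each of its points, the preceding grid point lies in $G_i$, so (7) determines the atom.

- For even $j$, $v=v_1$ on $G_2'\cup G_3'$. Each coordinate of $\int_{\theta_K}^\theta(v-\zeta_0)$ has absolute value at most $10\varepsilon\theta$.
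- For odd $j$, $v=v_2$ on $G_2'$ and $v=v_3$ on $G_3'$. Each coordinate of $\int_{\theta_K}^\theta(v-\zeta_1)$ has absolute value at most $5\varepsilon\theta$.

Together with (9) and the bound at $\theta_K$, this proves (10).

**Conclusion.** Choose $t_0$ with $e^{\tau(t_0)}=3/2$. As $j\to\infty$, the value of $\theta$ at the iterate $x^{(\lfloor t_0/\Delta_j\rfloor)}$ tends to $1/2$. By (10), its $z$-coordinate stays near $\zeta_0$ for even $j$ and near $\zeta_1$ for odd $j$. This proves part 1.

The interpolated iterates are uniformly Lipschitz. Subsequential limits along even and odd $j$ therefore give two different solutions of (FWFlow). The second satisfies $\|z-\zeta_1\|_\infty<1/20$ for all $0<\theta\le1$, where $\theta=e^\tau-1$. By (7), its atom is $(v_2,1)$ on $G_2$ and $(v_3,1)$ on $G_3$. Both sets contain intervals arbitrarily close to $0$, which proves part 2. ∎
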